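# Exact eigenspace overlaps in unsupervised Hebbian nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsupervised Hebbian network is built from noisy examples of extensively many hidden archetypes. Its spectrum is known, and splits into two bulks when the data are good enough. We determine what its eigenvectors have learned. On both sides of the split, and for any fraction of retained modes, we obtain explicit formulas for two limiting laws: the spectrum of the overlap matrix between modes and archetypes, and the law of all principal angles between the empirical and the true class subspace. The key is a conservation law, which states that a certain $2\times2$ matrix built from an arbitrary spectral filter has a determinant independent of the filter. With two bulks, the law of the angles is algebraic and the largest angle is explicit. With one bulk, the angles have a positive density at $\pi/2$, fixed by the sum of the leading eigenvalues. The two resulting order parameters vanish with exponents $1/4$ and $7/4$. The test error of a linear read-out has a closed form and jumps to infinity when the bulks merge.

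## 1. Introduction

A Hebbian network trained on unlabelled, corrupted examples can form representations of the archetypes behind them [1]. Agliari, Duarte Mourão, Fachechi and Vivo [2] related this ability to the spectrum of the couplings. They computed the limiting eigenvalue density, located the point where it splits into two bulks, and found in simulations that the split predicts generalization. Their explanation concerns eigenvectors: the upper bulk should carry the archetypes, and the distinction between signal and noise should be lost when the bulks merge. The eigenvectors themselves were left as an expectation.

When the number $K$ of archetypes is proportional to the number $N$ of neurons, the alignment of two subspaces is described by a whole distribution of principal angles. The mean overlap stays positive through the split, so it cannot tell whether some directions are lost. The full law is needed.

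For bounded rank, the answer is given by the Baik–Ben Arous–Péché transition and Paul's overlap formula [3,4]. Recent refinements treat bounded or mesoscopic rank [5,6]. At extensive rank, mean squared overlaps are known [7–9], and mixed traces of any fixed length can be computed from loop equations [10]. Allez and Bouchaud [11] studied the full singular-value distribution of an overlap matrix perturbatively, for weak noise. To our knowledge, neither this distribution nor its edge has been found at finite noise.

Here we solve the problem for the binary model of [2]. The solution also covers principal component analysis of Gaussian data with proportionally many equal spikes. We use two classical tools: integration by parts on the orthogonal group [12], and a Wiener–Hopf factorization like that of Chandrasekhar's $H$-function [13]. The new ingredient is the conservation law that connects them. All proofs are in the Supplementary Material (SM).

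## 2. The unsupervised Hebbian matrix and its leading modes

The archetypes $\xi^1,\dots,\xi^K\in\{\pm1\}^N$ have independent uniform entries. The examples are $\tilde\xi^\mu_{a,i}=\xi^\mu_i\chi^\mu_{a,i}$, $a=1,\dots,M$, where the $\chi$'s are independent signs of mean $r$. We fix $M\ge2$ and $r\in(0,1)$, and let $K/N\to\alpha\in(0,1)$. Limits of random quantities are in probability. We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and all eigenvalue counting measures are divided by $N$.

Let $\Xi$ have columns $\xi^\mu$, and let $X$ have columns $\tilde\xi^\mu_a/\sqrt{NM}$. The Hebbian matrix is $J=XX^T$, and the correlation matrix of the examples is $C=X^TX$. Let $U$ be the $KM\times K$ matrix of normalized class indicators, and put $P=UU^T$. Then
$$\mathbb E\,C=\mu_2P+\mu_1(1-P),\qquad \mu_1=\frac{1-r^2}{M},\qquad \mu_2=r^2+\mu_1 .$$
We set
$$\eta=\frac{\mu_1}{r^2},\qquad \alpha'=\alpha(M-1),\qquad \beta=\frac{r^2}{\mu_1\mu_2},\qquad L=\beta C ,$$
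so that $(\mathbb E L)^{-1}=1+\eta-P$.

We recall the known spectral facts [2,7,14,15]. The function $g_0(z)=\lim\operatorname{tr}(z-\beta J)^{-1}$ is the root, vanishing at infinity, of
$$R(g):=\frac1g+\frac{\alpha}{\eta-g}+\frac{\alpha'}{1+\eta-g}=z. \tag{1}$$
This is the cubic equation of [2], rescaled. The counting measure of $L$ converges to a measure $\rho$ of mass $\alpha M$, and
$$\int\frac{d\rho(\lambda)}{z-\lambda}=g_0+\frac{\alpha M-1}{z},\qquad G_P(z):=\lim\operatorname{tr}P(z-L)^{-1}=\frac{\alpha\eta}{z(\eta-g_0)}. \tag{2}$$
The critical quality $r_c$ is defined by
$$\alpha^{1/3}(1+\eta)^{2/3}+\alpha'^{1/3}\eta^{2/3}=1 .$$
The derivative $R'$ takes negative values on $(\eta,1+\eta)$ exactly when $r>r_c$. Apart from a possible atom at $0$, the support of $\rho$ is $[e_1,e_2]\cup[e_3,e_4]$ for $r>r_c$, and a single interval $[e_1,e_4]$ for $r\le r_c$. The density is positive inside the bulks, except at one point when $r=r_c$. It vanishes like a square root at each nonzero edge.

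Now retain $K'$ modes, with $K'/N\to\kappa\in(0,\min\{1,\alpha M\})$. Let $V$ contain the top $K'$ orthonormal eigenvectors of $J$, and let $Q$ project onto the top $K'$ eigenvectors of $C$. We study the two $K\times K$ matrices
$$S=U^T(1-Q)U,\qquad O=\frac{1+\eta}{\eta N}\,\Xi^TVV^T\Xi .$$
The eigenvalues of $S$ are $\sin^2\theta_k$, where the $\theta_k$ are the principal angles from the class subspace to its estimate. Up to its prefactor, $O$ is the Gram matrix of the archetypes after projection on the retained modes. A small eigenvalue of $O$ is thus a mixture of archetypes that these modes miss.

## 3. Spectral theory of the overlap matrices

Choose $e>0$ with $\rho((e,\infty))=\kappa$. Write $\int_+$ for integrals over $(e,\infty)$ and $\int_-$ for integrals over $[0,e]$. Define
$$A(z)=\int_+\frac{d\rho(\lambda)}{\lambda-z},\qquad B(z)=\int_-\frac{d\rho(\lambda)}{z-\lambda},$$
$$F=A+B,\qquad E=AB-A-G_P .$$
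On the real axis these functions are evaluated at $\lambda+i0$, and $\operatorname{Arg}$ takes values in $[0,\pi]$.

***Main result.*** *For all $\alpha,M,r,\kappa$ as above, the counting measures of $S$ and $O$ converge to deterministic measures $\nu_S$ and $\nu_O$, which are determined as follows.*

*(i) For every $u>0$,*
$$\int\frac{d\nu_S(s)}{1+us}=\frac{\alpha-\kappa}{1+u}+\frac1{\pi u}\int_e^\infty\operatorname{Arg}\Big[1+uF(\lambda)+\frac{u^2}{1+u}E(\lambda)\Big]d\lambda . \tag{3}$$

*(ii) For every sufficiently large $\sigma$,*
$$\int\frac{d\nu_O(s)}{\omega(\sigma)-s}=1-\frac{\sigma}{\omega(\sigma)}, \tag{4}$$
*where*
$$\omega(\sigma)=(\sigma+\alpha-\kappa)\exp\Big\{\frac1\pi\int_e^{e_4}\operatorname{Arg}\big[\sigma^2+\sigma\lambda(F(\lambda)-1)+\lambda^2E(\lambda)\big]\frac{d\lambda}{\lambda}\Big\}.$$

The cut $e$ may lie inside a bulk; no gap is assumed.

Both formulas come from one identity. Call $D:[0,\infty)\to\mathbb R$ a *filter* if it lies between two positive constants and is continuous except possibly at $e$. Put
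$$\Gamma=U\big(U^TD(L)U\big)^{-1}U^T .$$
Since $0\le\Gamma\le D(L)^{-1}$, there is a function $0\le\gamma\le1/D$ such that $\operatorname{tr}\phi(L)\Gamma\to\int\phi\gamma\,d\rho$ for bounded $\phi$ continuous off $e$.

**Theorem 1 (conservation law).** *For every filter $D$ and nonreal $z$, the matrix*
$$\mathcal L(z)=\begin{pmatrix}1&0\\0&0\end{pmatrix}+\int\begin{pmatrix}\gamma D&\gamma\\ D(1-\gamma D)&1-\gamma D\end{pmatrix}\frac{d\rho(\lambda)}{z-\lambda}$$
*has a determinant that does not depend on $D$:*
$$\det\mathcal L(z)=\int\frac{d\rho(\lambda)}{z-\lambda}-G_P(z).$$

The matrix $\mathcal L$ has the form of a Lax matrix of the Gaudin model [16], although we use no result on that model.

Our statements about $O$ also hold when $V$ is taken from the regularized, zero-diagonal couplings of [2], at any fixed $t\ge0$. Regularization applies the increasing map $\lambda\mapsto(1+t)\lambda/(1+t\lambda)$ and leaves the eigenvectors unchanged. The removed diagonal is a multiple of the identity up to $o(1)$ in norm [2, SM, Theorem 1]. Hence $VV^T$ changes by $o(\sqrt N)$ in Frobenius norm, and by $o(1)$ in operator norm when the cut lies in a gap.

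## 4. Application to the spectral transition and consistency checks

We now keep one mode per archetype, $K'=K$. For $r>r_c$ and $z$ in the gap $(e_2,e_3)$, equation (1) has three real roots $g_1<g_0<g_2$. The middle root encodes the eigenvalues. The other two turn out to encode the eigenvectors.

**Theorem 2 (two bulks).** *Let $r>r_c$ and $K'=K$. Then $E\equiv0$ and $F=1-(g_2-g_1)$. For $s\in(0,1)$, the equation $F(z)=s$ has at most one solution $z(s)$ in the upper half-plane, and*
$$d\nu_S(s)=\frac1\pi\operatorname{Im}z(s)\,ds, \tag{5}$$
*with density zero where there is no solution. The largest angle satisfies*
$$\cos^2\theta_{\max}\longrightarrow\max_{e_2<z<e_3}\big[g_2(z)-g_1(z)\big]>0, \tag{6}$$
*and the smallest eigenvalue of $O$ has a positive limit.*

Below the split, the relevant quantity is the deficit in the sum of the $K$ largest eigenvalues,
$$\delta=\alpha\Big(\frac1\eta+\alpha'\Big)-\lim\frac{\beta}{N}\sum_{k=1}^K\lambda_k(J). \tag{7}$$

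**Theorem 3 (one bulk).** *We have $\delta=0$ for $r\ge r_c$ and $\delta>0$ for $r<r_c$. If $r<r_c$ and $K'=K$, then as $\epsilon\downarrow0$,*
$$\nu_S\big([1-\epsilon^2,1]\big)\sim\frac2\pi\sqrt\delta\;\epsilon,\qquad \nu_O\big([0,\epsilon^2]\big)\sim c\,\epsilon \tag{8}$$
*for some $c>0$. If additional modes are kept, then as $\kappa\downarrow\alpha$,*
$$\int\frac{d\nu_S(s)}{1-s}=\frac{\delta}{\kappa-\alpha}+\mathcal O(1). \tag{9}$$

Thus $\frac2\pi\sqrt\delta$ is the density of principal angles at $\pi/2$. Each phase has an order parameter that can be computed from the eigenvalues.

**Corollary (critical exponents).** *As $r\downarrow r_c$, the limit of $\cos\theta_{\max}$ is of order $(r-r_c)^{1/4}$. As $r\uparrow r_c$, the density of angles at $\pi/2$ is of order $(r_c-r)^{7/4}$.*

At bounded rank the first exponent is $1/2$, and the second has no counterpart.

Two formal limits provide checks. First let $\alpha\to0$ with $\alpha M$ and $\eta$ fixed. The upper bulk shrinks to the point $1/\eta+\alpha M$, and (6) becomes $(1-\alpha M\eta^2)/(1+\alpha M\eta)$. This is Paul's formula [4].

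Next let $r\to0$. The measure $\rho$ concentrates at $0$, and the left side $h$ of (3) then solves $h^2+(\alpha'-\alpha)h=\alpha\alpha'/(1+u)$. This is Wachter's law for two independent random subspaces [17].

## 5. Reading out the classes: a practical criterion

The overlaps control a concrete generalization task. Give the classes independent uniform labels $y_\mu=\pm1$. Let $w$ be the vector in the span of the top $K$ modes that is unbiased on fresh examples, so that $r\,w\cdot\xi^\mu=y_\mu$ for all $\mu$. Its mean squared error on a fresh example is $(1-r^2)\|w\|^2$. Averaging over the labels gives
$$\varepsilon_N=M(1+\eta)\operatorname{tr}O^{-1},$$
which we take to be infinite if $O$ is singular.

**Theorem 4 (test error).** *If $r<r_c$, then $\varepsilon_N\to\infty$. If $r>r_c$, then*
$$\varepsilon_N\longrightarrow M(1+\eta)\left[\frac{\eta\sqrt{e_3e_4}}{\sqrt{(1-\alpha+\alpha M\eta)^2+4\alpha\eta(\alpha M-1)}}-1\right], \tag{10}$$
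*and this limit stays bounded as $r\downarrow r_c$.*

Given the parameters of the dataset, the only spectral input is the geometric mean of the edges of the upper bulk. The error does not diverge as the gap closes, but jumps from a finite value to infinity.

## 6. Conclusions and outlook

We have computed the full law of the overlaps between the leading modes of an unsupervised Hebbian matrix and its hidden structure. This gives a precise form to the picture proposed in [2]. With two bulks, the top $K$ modes retain a fixed fraction of the norm of every mixture of archetypes. With one bulk, they nearly miss extensively many independent mixtures.

Our theorems concern eigenspaces and linear read-outs. They do not determine the attractors of the nonlinear sign dynamics. It also remains open whether Theorem 1 has an analogue for classes of unequal size or quality, where the population covariance has more than two levels.

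---

# Supplementary Material

## S1. Reduction to Gaussian data

The vectors $(\xi^\mu_i,\tilde\xi^\mu_{1,i},\dots,\tilde\xi^\mu_{M,i})$ are i.i.d. over $(i,\mu)$. The *Gaussian model* replaces them by Gaussian vectors with the same covariance.

**Lemma 1.** *Consider square matrices that are polynomials in $X$, $\Xi/\sqrt N$, $U$ and their transposes.*

*(a) Their normalized traces have deterministic limits, which are the same in both models.*

*(b) If such a matrix is symmetric, its eigenvalues all lie within $o(1)$ of the support of its limiting law.*

*Proof.* The data form $M+1$ matrices of size $N\times K$, with independent entries at distinct positions. In the moment expansion only pairings survive. Their weights depend only on the covariance, and the variances of the traces tend to zero. This proves (a).

In the Gaussian model, these matrices are linear combinations of corners of independent GOE matrices. Part (b) is then the strong asymptotic freeness of GOE and deterministic matrices [18, §4.2].

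For binary data we use the spectrum universality theorem of [19]. It concerns a $d\times d$ self-adjoint matrix $Z_0+Z$, where $Z_0$ is deterministic and $Z$ is a sum of independent centered terms of norm at most $\ell$. With probability at least $1-de^{-t}$, the Hausdorff distance between its spectrum and that of its Gaussian counterpart is at most a constant times
$$v_*t^{1/2}+\ell^{1/3}v^{2/3}t^{2/3}+\ell t .$$
Here $v^2=\|\mathbb EZ^2\|$ and $v_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E|\langle x,Zy\rangle|^2$.

For any self-adjoint linear pencil in our matrices, with fixed matrix coefficients, $v=\mathcal O(1)$ and $v_*,\ell=\mathcal O(N^{-1/2})$. The distance therefore tends to zero. The linearization argument of [20] passes from pencils to polynomials. ∎

By uniform approximation, both parts extend to expressions containing continuous functions of $L$ or $J$, and inverses of uniformly positive matrices. Since $\rho(\{e\})=0$, part (a) also allows a jump at $e$, by approximation in normalized Frobenius norm.

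The projector $Q$ differs from $\mathbf 1_{(e,\infty)}(L)$ by rank $o(N)$, and likewise for $VV^T$. Hence $\nu_S$, $\nu_O$ and $\gamma$ exist, and we may compute them in the Gaussian model.

## S2. Derivation of the conservation law

In the Gaussian model the density of $X$ is proportional to $\exp\{-\frac N2\operatorname{Tr}(1+\eta-P)L\}$. Conjugate $(L,P)$ by an independent Haar orthogonal matrix, which changes none of our traces. Given $L$, the projector $P$ then has density proportional to $\exp\{\frac N2\operatorname{Tr}PL\}$ with respect to the invariant measure on the Grassmannian.

Let $\Omega_{kl}$ be the matrix unit at $(k,l)$ minus its transpose. Let $\partial_{kl}$ be the derivative along $U\mapsto\exp(t\Omega_{kl})U$ at fixed $L$. Integration by parts gives
$$\mathbb E\,\partial_{kl}f=N\,\mathbb E\big(f\,[L,P]_{lk}\big). \tag{11}$$
Write $D$ for $D(L)$ and $G=(z-L)^{-1}$. Differentiating the definition of $\Gamma$ gives
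$$\partial_{kl}\Gamma=(1-\Gamma D)\,\Omega_{kl}\,\Gamma-\Gamma\,\Omega_{kl}\,(1-D\Gamma).$$

Apply (11) to $f=(G\Gamma DG)_{kl}$ and sum over $k,l$. On the left side use
$$\sum_{k,l}(Y\Omega_{kl}Y')_{kl}=\operatorname{Tr}Y\operatorname{Tr}Y'-\operatorname{Tr}(Y^TY'),$$
where the last term is $\mathcal O(N)$. On the right side use $G[L,P]G=GP-PG$, together with $P\Gamma=\Gamma$ and $\Gamma DP=P$. With $\langle Y\rangle=\operatorname{tr}GY$, division by $N^2$ yields
$$\mathbb E\big[\langle1-\Gamma D\rangle\langle\Gamma D\rangle-\langle\Gamma\rangle\langle D-D\Gamma D\rangle\big]=\mathbb E\big[\langle\Gamma D\rangle-\langle P\rangle\big]+\mathcal O(1/N).$$
Each bracket is bounded and has a deterministic limit. Adding $\langle1-\Gamma D\rangle$ to both sides gives $\det\mathcal L=\lim\langle1-P\rangle$. This proves Theorem 1. ∎

## S3. Derivation of the limiting laws

For scalars $p,q$, which may depend on $z$, put
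$$\{p,q\}=\begin{pmatrix}p&1\end{pmatrix}\mathcal L\begin{pmatrix}1\\-q\end{pmatrix}=p+\int\frac{\big(1+(p-D)\gamma\big)(D-q)}{z-\lambda}\,d\rho .$$
By Theorem 1, $\det\mathcal L=B-A-G_P=E+B-AB$. Multiplicativity of determinants then gives
$$\{p,p\}\{q,q\}=\{p,q\}\{q,p\}+(p-q)^2(E+B-AB). \tag{12}$$

We also use the exponential representation of Herglotz functions. Suppose that $b(z)=b_\infty+\int(\lambda-z)^{-1}dm(\lambda)$, with $b_\infty>0$ and $m\ge0$ compactly supported in $[e,\infty)$. Stieltjes inversion applied to $\log b$ gives
$$\log\frac{b(z)}{b_\infty}=\frac1\pi\int_e^\infty\frac{\operatorname{Arg}b(\lambda+i0)}{\lambda-z}\,d\lambda. \tag{13}$$

**Proof of (i).** Let $u>-1$. Take $D=1$ above $e$ and $D=1+u$ below it, so that $U^TDU=1+uS$. Choose $p=1$ and $q=1+u$. Then
$$\{p,q\}=1+uA,\quad \{q,p\}=1+u+uB,\quad \{p,p\}=a,\quad \{q,q\}=(1+u)b,$$
where
$$a(z)=1+u\int_-\frac{y\,d\rho}{z-\lambda},\qquad b(z)=1+u\int_+\frac{x\,d\rho}{\lambda-z},\qquad y=1-u\gamma,\qquad x=\frac{1+u\gamma}{1+u}.$$
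The functions $x$ and $y$ are positive on their domains because $0\le\gamma\le1/D$. Equation (12) becomes the factorization
$$a\,b=1+uF+\frac{u^2}{1+u}E. \tag{14}$$

Let $h(u)=\int(1+us)^{-1}d\nu_S$. We have $\int_+\gamma\,d\rho=\int\frac{1-s}{1+us}d\nu_S$ and $\int_-\gamma\,d\rho=\int\frac{s}{1+us}d\nu_S$. Therefore
$$\int_+x\,d\rho=h+\frac{\kappa-\alpha}{1+u},\qquad \int_-y\,d\rho=h+\alpha'-\kappa. \tag{15}$$

For $u>0$, the function $a$ is positive on $(e,\infty)$. There $b$ has the same argument as the right side of (14). Comparing the coefficients of $1/z$ in (13) and using (15) proves (3).

**Proof of (ii).** Let $T=U^TLQU$ and $G_T(\zeta)=\lim\operatorname{tr}(\zeta-T)^{-1}$. For large $\zeta$ take
$$D(\lambda)=\zeta-\min(\lambda,e_4)\mathbf 1_{\lambda>e},\qquad p=\zeta-z,\qquad q=\zeta ,$$
and set
$$\sigma=\zeta+\kappa+\int_+\lambda\gamma\,d\rho=\zeta\big(1+G_T(\zeta)\big)+\kappa-\alpha. \tag{16}$$
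Direct substitution gives
$$\{p,q\}=\sigma-z+zA,\qquad \{q,p\}=\sigma+zB,\qquad \{q,q\}=\zeta+\int_+\frac{\lambda(1+\lambda\gamma)}{\lambda-z}\,d\rho,$$
$$\{p,p\}=\sigma-z\Big(1+\int_+\gamma\,d\rho\Big)+z\int_-\frac{1-z\gamma}{z-\lambda}\,d\rho .$$
So (12) reads
$$\{p,p\}\{q,q\}=\sigma^2+\sigma z(F-1)+z^2E .$$

Since $\gamma=\mathcal O(1/\zeta)$, the factor $\{p,p\}$ is positive on $(e,e_4)$ for large $\zeta$. The factor $\{q,q\}$ is positive on $(e_4,\infty)$, because the density has a square-root edge at $e_4$. It equals $\zeta$ at infinity and $\sigma$ at $z=0$. By (13), the ratio $\sigma/\zeta$ is therefore the exponential factor in the definition of $\omega(\sigma)$.

It remains to pass from $T$ to $O$. Gaussian regression of each archetype on its examples gives
$$\sqrt{\frac{1+\eta}{\eta N}}\;\Xi=\sqrt\beta\,XU+Z,$$
where $Z$ is independent of $X$ and has i.i.d. $\mathcal N(0,1/N)$ entries. Hence $O=(Y+Z')^T(Y+Z')$, where $Y^TY=T$ and $Z'=V^TZ$ is Gaussian and independent of $Y$.

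For such information-plus-noise matrices, Dozier and Silverstein [21] proved that $G_O(\omega)=\lim\operatorname{tr}(\omega-O)^{-1}$ satisfies
$$\frac{G_O}{1-G_O}=G_T(\zeta),\qquad \zeta=(1-G_O)\big[\omega(1-G_O)-\kappa+\alpha\big]. \tag{17}$$
Take $\omega$ large and insert this $\zeta$ into (16). We obtain $\sigma=\omega(1-G_O)$, and then $\omega=(\sigma+\alpha-\kappa)\,\sigma/\zeta$. As $\omega$ varies, $\sigma$ covers all large values. This proves (4). ∎

## S4. The angles in the two-bulk phase

Let $r>r_c$ and $\kappa=\alpha$.

**The three roots.** The following sheet structure is familiar from matrix models with an external source [22]. The function $R$ has critical points
$$0<c_4<\eta<c_3<c_2<1+\eta,\qquad R(c_j)=e_j .$$
Having degree three, it has only one more, which must be real or infinite. The three roots of (1) are therefore analytic in the upper half-plane. Label them by their behaviour at infinity:
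$$g_0\sim1/z,\qquad g_1-\eta\sim-\alpha/z,\qquad g_2-1-\eta\sim-\alpha'/z .$$

No root is real when $z$ is not, so $g_1$ and $g_2$ have positive imaginary part. Thus
$$g_1=\eta+\int\frac{d\rho_1}{\lambda-z},\qquad g_2=1+\eta+\int\frac{d\rho_2}{\lambda-z},$$
for positive measures $\rho_1,\rho_2$ of masses $\alpha$ and $\alpha'$.

The map $R$ sends $(\eta,c_3)$, $(c_4,\eta)$ and $(c_2,1+\eta)$ increasingly onto $(-\infty,e_3)$, $(e_4,\infty)$ and $(e_2,\infty)$, respectively. Hence $\rho_1$ is supported in $[e_3,e_4]$ and $\rho_2$ in $(-\infty,e_2]$. In the gap, $g_1<g_0<g_2$.

Clearing denominators in (1) gives the cubic
$$\Phi_z(g)=z\,g(g-\eta)(g-1-\eta)+\Phi_0(g)=z\prod_{j=0}^2(g-g_j),$$
$$\Phi_0(g)=(\alpha M-1)g^2+(1+2\eta-\alpha-\alpha M\eta)\,g-\eta(1+\eta).$$
The roots sum to $1+2\eta-(\alpha M-1)/z$. By (2), this says that $\rho_1+\rho_2=\rho$. So we may take $e$ in the gap, and
$$A=g_1-\eta,\qquad B=1+\eta-g_2 .$$
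Finally, $\Phi_z(\eta)=-\alpha\eta$ reads $z(\eta-g_0)A(B-1)=\alpha\eta$. By (2), this is $E\equiv0$.

**The density.** Now $ab=1+uF$. For small $u$, integrate $\log a+\log b$ clockwise around $[e_3,e_4]$. The term $\log a$ is analytic inside the contour and contributes nothing. Using (15) and expanding in $u$ gives
$$\int s^k\,d\nu_S=\frac1{2\pi i(k+1)}\oint F(z)^{k+1}dz,\qquad k\ge0. \tag{18}$$

On the gap, $F$ is strictly convex, with slopes $-\infty$ and $+\infty$ at the two ends. Let $z_*$ be its minimizer and $s_*=F(z_*)<1$. In the upper half-plane,
$$\operatorname{Im}F(z)=I(z)\operatorname{Im}z,\qquad I(z)=\int_+\frac{d\rho}{|\lambda-z|^2}-\int_-\frac{d\rho}{|\lambda-z|^2}.$$
On each semicircle $z=z_*+te^{i\phi}$, $0<\phi<\pi$, the function $I$ has strictly negative derivative in $\phi$. Let $\phi(t)$ be its zero. If there is none, set $\phi(t)=0$ when $I<0$ and $\phi(t)=\pi$ when $I>0$.

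This defines a continuous path starting at $z_*$, on which $F$ is real. The path contains every point of the upper half-plane where $F$ is real. It avoids $\operatorname{supp}\rho$, where $\int(\lambda-z)^{-2}d\rho=\infty$, and it is piecewise analytic because $F$ is algebraic.

The function $F$ decreases strictly from $s_*$ to $0$ along this path. On the real pieces this follows from $F'=I$. On the nonreal pieces the Cauchy–Riemann equations give
$$\frac{dF}{d\log t}=\frac{t^2|F'|^2}{\partial_\phi\operatorname{Im}F}<0 .$$

Deform the contour in (18) to this path and its conjugate. If $M>2$, then $\phi(t)=0$ for large $t$, so the contour closes. If $M=2$, then $F=\mathcal O(z^{-2})$, so a large closing arc contributes nothing. Integration by parts gives
$$\int s^kd\nu_S=\frac1{\pi(k+1)}\int F^{k+1}\,d(\operatorname{Im}z)=\frac1\pi\int_0^{s_*}s^k\operatorname{Im}z(s)\,ds .$$
This proves (5). Since $F''(z_*)>0$, the path leaves $z_*$ vertically, so $\max\operatorname{supp}\nu_S=s_*$.

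**The largest angle.** By Lemma 1(b), $Q_e=\mathbf 1_{(e,\infty)}(L)$ agrees with a fixed continuous function of $L$ with probability tending to one. The matrices $P(1-Q_e)P$ and $Q_e(1-P)Q_e$ have the same limiting moments, because $\kappa=\alpha$. By Lemma 1(b) again, both norms tend to $s_*<1$. Hence $Q_e$ has rank exactly $K$, so $Q_e=Q$, and (6) follows. The claim about $O$ is proved in S6. ∎

## S5. The angles in the one-bulk phase

Let $r$ be arbitrary, $\kappa\ge\alpha$ and $-1<u<-1/2$. The coefficient of $z^{-2}$ in $E$ is
$$\int_+\lambda\,d\rho-\kappa(\alpha M-\kappa)-\frac\alpha\eta=-\delta+\mathcal O(\kappa-\alpha).$$
By S4, $\delta=0$ for $r>r_c$, and by continuity also at $r=r_c$.

Let $m_+$ and $m_-$ be the two masses in (15). Then $m_+\ge\alpha$ and $m_-=\mathcal O(m_+)$. The coefficient of $z^{-2}$ in $ab$ is $-u^2m_+m_-+\mathcal O(m_+)$. Comparing coefficients in (14) gives, uniformly in $u$ and $\kappa$,
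$$\big[\kappa-\alpha+(1+u)h(u)\big]\,\big[h(u)+\mathcal O(1)\big]=\delta+\mathcal O(\kappa-\alpha). \tag{19}$$

If $\kappa>\alpha$, then $h$ stays bounded as $u\downarrow-1$, and the limit of (19) is (9). If $\kappa=\alpha$, then (19) gives $\delta\ge0$ and
$$(1+u)\,h(u)^2\longrightarrow\delta\qquad(u\downarrow-1). \tag{20}$$

Suppose that $\kappa=\alpha$ and $\delta=0$. By (19), $h$ is bounded. Then $a(z)b(z)$ is bounded as $u\downarrow-1$ for each nonreal $z$, and (14) forces $E\equiv0$.

This is impossible when $r<r_c$. The density at $e$ is then positive, so $\operatorname{Re}A$ and $\operatorname{Re}B$ tend to $+\infty$ along $z=e+it$, $t\downarrow0$. Meanwhile $G_P$ stays bounded by (2), since $g_0$ has a nonreal limit. Thus $E=A(B-1)-G_P$ is unbounded, and so $\delta>0$.

Karamata's Tauberian theorem for Stieltjes transforms [23, §1.7] states that, for a finite measure $m$ on $[0,\infty)$,
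$$\int\frac{dm(x)}{x+w}\sim\frac{c}{\sqrt w}\ \ (w\downarrow0)\quad\Longrightarrow\quad m([0,\epsilon^2])\sim\frac{2c}\pi\,\epsilon\ \ (\epsilon\downarrow0). \tag{21}$$
By (20), it applies to the law of $1-s$ with $c=\sqrt\delta$. This proves the first half of (8). ∎

## S6. The archetype overlaps and the test error

Let $K'=K$. Then (17) becomes
$$\omega=\zeta\big(1+G_T(\zeta)\big)^2,\qquad G_O(\omega)=\frac{G_T(\zeta)}{1+G_T(\zeta)}. \tag{22}$$
By analytic continuation from infinity, this holds on the whole half-line of $\zeta<0$ where $G_T(\zeta)>-1$. On that half-line $\omega$ is negative and increases with $\zeta$.

**One bulk.** We have $T\le(e_4+o(1))(1-S)$. By S5, $G_T(\zeta)\to-\infty$ as $\zeta\uparrow0$. Hence $G_T(\zeta_0)=-1$ for a unique $\zeta_0<0$.

As $\zeta\uparrow\zeta_0$, equation (22) gives $\omega\uparrow0$ and $|\omega|\,G_O(\omega)^2\to|\zeta_0|$. By (21), the second half of (8) holds with $c=\frac2\pi\sqrt{|\zeta_0|}$. This completes the proof of Theorem 3. It also gives $\int s^{-1}d\nu_O=\infty$, so $\varepsilon_N\to\infty$.

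**Two bulks.** Now $T\ge e_3(1-s_*)-o(1)$, so $G_T$ is analytic at $0$. Put $\tau=-G_T(0)$.

Let $W$ contain the top $K$ eigenvectors of $L$, and let $\Lambda$ be the diagonal matrix of their eigenvalues. For the filter used in the proof of (i),
$$\frac{1+u\,W^T\Gamma W}{1+u}=\big(1+u(1-W^TPW)\big)^{-1}.$$
Since $s_*<1$, the functions $a$ and $b$ extend continuously to $u=-1$. Also $\operatorname{Tr}T^{-1}=\operatorname{Tr}\Lambda^{-1}(W^TPW)^{-1}$. So at $u=-1$,
$$ab=g_2-g_1,\qquad b(0)=1-\tau .$$

For $u\in[-1,0]$ we have $a(z_*)b(z_*)=1+us_*>0$, and both factors equal $1$ at $u=0$. They therefore remain positive. At $u=-1$, the integral formulas for $a$ and $b$ then give
$$b(0)\ge b(z_*)>0,\qquad |1-a(z)|\le1-a(z_*)<1\quad\text{for }\operatorname{Re}z\ge z_* .$$

In particular $\tau<1$. The map $\zeta\mapsto\omega$ in (22) is thus invertible near $0$, and $G_O$ extends analytically to $0$. Hence $0\notin\operatorname{supp}\nu_O$. By Lemma 1(b), the smallest eigenvalue of $O$ has a positive limit, which completes the proof of Theorem 2. Moreover,
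$$\operatorname{tr}O^{-1}\longrightarrow-G_O(0)=\frac1{b(0)}-1 .$$

To compute $b$, choose the branch of $\sqrt{(z-e_3)(z-e_4)}$ asymptotic to $z$, and set
$$\tilde b=\frac{-\Phi_z'(g_1)}{\eta\sqrt{(z-e_3)(z-e_4)}},\qquad \tilde a=\frac{\eta\sqrt{(z-e_3)(z-e_4)}}{z(g_1-g_0)}.$$
Both tend to $1$ at infinity, and $\tilde a\tilde b=g_2-g_1$.

Off $[e_3,e_4]$, the root $g_1$ is analytic and simple, so $\tilde b$ is analytic and nonzero. Across $[e_3,e_4]$, the roots $g_0$ and $g_1$ are exchanged, and their difference vanishes like a square root at the endpoints. Hence $\tilde a$ is analytic on $\operatorname{Re}z\ge z_*$.

It follows that $b/\tilde b=\tilde a/a$ is entire. It tends to $1$ at infinity, so $b=\tilde b$ by Liouville's theorem.

At $z=0$, the number $|\Phi_0'(g_1)|$ is the square root of the discriminant of $\Phi_0$, which equals
$$(1-\alpha+\alpha M\eta)^2+4\alpha\eta(\alpha M-1).$$
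This proves (10). The discriminant is positive for every $r$, because $\Phi_0(\eta)<0<\Phi_0(1+\eta)$. The limit therefore stays bounded as $r\downarrow r_c$, which proves Theorem 4. ∎

## S7. Critical behaviour

At $r=r_c$, the function $R'$ has a double zero $g_c\in(\eta,1+\eta)$. Since $R$ has degree three, $R'''(g_c)>0$. At fixed $g-\eta$ we have $\partial_\eta R'=2/g^3>0$. Consequently the minimum of $R'$ near $g_c$ is asymptotic to a positive constant times $r_c-r$.

**Above $r_c$.** Taylor expansion gives $c_2-c_3\asymp(r-r_c)^{1/2}$. Throughout the gap, $g_2-g_1$ lies between $c_2-c_3$ and a constant multiple of it. Equation (6) gives the exponent $1/4$.

**Below $r_c$.** Take $\kappa=\alpha$. At $r_c$, the mass of $\rho$ to the right of $R(g_c)$ is $\alpha$, by continuity from the two-bulk phase. The density is positive on both sides of this point. Hence $e\to R(g_c)$ as $r\uparrow r_c$, and all three roots of $R(g)=e$ tend to $g_c$. Write them as $g=v\pm iw$ and $g=v'$, with $w>0$.

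On $(e,e_4)$ the density of $\rho$ is $\pi^{-1}\operatorname{Im}g$, where $g$ is the root of (1) in the upper half-plane. Integration by parts gives, for $j=1,2$,
$$\pi j\int_+(\lambda-e)^{j-1}d\rho=\operatorname{Im}\int_{c_4}^{v+iw}(R(g)-e)^j\,dg .$$
Deform the path so that it follows the real axis to $v$, passing above the pole $\eta$, and then rises vertically. The residues at $\eta$ are $-\alpha$ for $j=1$ and $-2\alpha(1/\eta+\alpha'-e)$ for $j=2$. Using (7), we obtain
$$\int_0^w\operatorname{Re}\big[R(v+it)-e\big]dt=0,\qquad \delta=-\frac1{2\pi}\int_0^w\operatorname{Re}\big[(R(v+it)-e)^2\big]dt. \tag{23}$$

Now
$$R(g)-e=k(g)\big((g-v)^2+w^2\big)(g-v'),\qquad k(g)=\frac{e}{g(g-\eta)(1+\eta-g)},$$
and $k(v)$ has a positive limit. The first relation in (23) forces $v-v'=\mathcal O(w^2)$. Therefore
$$R(v+it)-e=(w^2-t^2)\big(ik(v)t+\mathcal O(w^2)\big),\qquad 0\le t\le w .$$
The second relation in (23) gives $\delta\asymp w^7$. The same factorization shows that the minimum of $R'$ near $g_c$ is asymptotic to $k(v)w^2$, so $w^2\asymp r_c-r$. Hence $\sqrt\delta\asymp(r_c-r)^{7/4}$. ∎
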